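# The Spark of Compressive Sensing Matrices Constructed by Column Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The column replacement method of Mohades and Kahaei yields deterministic sensing matrices whose known guarantees come from their coherence. In this paper we ask how many nonzero entries these matrices actually identify, that is, what their spark is. First, for an odd prime $p$, we bound the spark of any matrix whose columns are characters of $\mathbb F_p^h$ placed on blocks with small intersections. Then we give an exact formula for the pattern codes of Mohades and Kahaei, valid for every primary code. Their $p^2\times p^3$ matrix has spark $2p$, where the previous lower bound was $p+2$. Their $p(p-1)\times p^3$ matrix has almost the same coherence, but its spark is only $p$. Iterating the construction shows that any $2p-1$ multilinear phases, distinct up to scalars, are linearly independent, whatever the number of variables. For $q=p^h$ with $h\ge2$, the spark of the $q^2\times q^3$ analogue lies between $2q-2q/p$ and $2q-q/p$. Finally, their resized $p^3\times p^6$ matrix is shown to have spark $2p$.

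## 1 Introduction

In Compressive Sensing (CS), a vector $\mathbf c$ with few nonzero entries is to be found from $\mathbf y=\mathbf\Phi\mathbf c$, where $\mathbf\Phi$ has far fewer rows than columns. Whether this is possible is decided by one number.

**Definition 1** [2]. The *spark* of $\mathbf\Phi$ is the least number of linearly dependent columns of $\mathbf\Phi$. It is $\infty$ if the columns are independent.

All $K$-sparse vectors are determined by their measurements if and only if $2K<\operatorname{spark}\mathbf\Phi$. The spark of a deterministic matrix is usually estimated through its coherence $\mu$, the largest modulus of an inner product between two distinct normalized columns [2, 3]:

$$\operatorname{spark}\mathbf\Phi\ge 1+\frac1\mu. \tag{1}$$

For a union of $L$ orthonormal bases, Gribonval and Nielsen [3] proved

$$\operatorname{spark}\mathbf\Phi\ge\Big(1+\frac1{L-1}\Big)\frac1\mu. \tag{2}$$

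Shen et al. [4] showed that (2) is attained by certain mutually unbiased bases (MUBs) in characteristic two. For binary matrices of constant column weight, Xia et al. [5] obtained $2/\mu$ by separating the positive and negative entries of a null vector. That argument is unavailable when the entries have complex phases. Restricted isometry beyond the coherence bound is known for other, specially designed matrices [6, 7].

Mohades and Kahaei [1] combined the column replacement of [8] with the passage from codes to matrices of [9]. Their first example is the case $q=p$ of the $q^2\times q^3$ matrix

$$\mathbf A_q=\Big[\omega^{\operatorname{Tr}(\lambda xy+ax+by)}\Big]_{(x,y)\in\mathbb F_q^2,\ (\lambda,a,b)\in\mathbb F_q^3}, \tag{3}$$

where $q=p^h$, $\omega=e^{2\pi i/p}$, and $\operatorname{Tr}$ is the trace to $\mathbb F_p$; see also [10]. After normalization, $\mathbf A_q$ consists of $q$ MUBs and has coherence $1/q$. Their second example deletes $p$ rows of $\mathbf A_p$, which raises the coherence only to $1/(p-1)$. Up to a unitary map, $\mathbf A_q$ belongs to the MUB construction of Wocjan and Beth [11], and null vectors of related design matrices were studied in [12]. A sharp support inequality for the standard MUBs was recently proved by Li [13]. It concerns the expansions of one vector in all the bases, which is a different quantity from the spark.

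In this paper we ask whether coherence gives the true identifiable sparsity of the matrices in [1]. It does for the second example and does not for the first: their sparks are $p$ and $2p$. Deleting one row in $p$ therefore halves the identifiable sparsity. These values follow from an exact formula for arbitrary primary codes (Theorem 4), which builds on a general lower bound (Theorem 2). To our knowledge, (2) was the best available bound for $\mathbf A_q$.

Two known ideas are used. Reduction modulo $1-\omega$ comes from proofs of Chebotarev's theorem [14, 15]. Counting with least residues comes from the bound of Bagchi and Inamdar [16] for dual codes of projective planes. The new difficulty is that several columns share each support and can cancel modulo $1-\omega$. We therefore reduce their sum, which becomes a polynomial of controlled degree.

Section 2 contains the theorems and examples. Section 3 compares them with (1) and (2), and Section 4 concludes. Two arguments are deferred to the appendices.

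## 2 Spark of Deterministic Sensing Matrices

Throughout, $p$ is an odd prime and $\gamma=2-2/p$. We omit column normalizations, which do not affect the spark. The construction of [1] is as follows.

**Definition 2.** The *sensing matrix* of a linear code over $\mathbb F_p$ containing the all-one word $\mathbf 1$ has a column $(\omega^{c_j})_j$ for one word $c$ from each coset of $\mathbb F_p\mathbf 1$.

Let the *primary code* $\mathcal C$ be such a code, of dimension $k\ge2$. Fix an $\mathbb F_p$-linear bijection $\varphi:\mathbb F_{p^k}\to\mathcal C$ with $\varphi(1)=\mathbf 1$. Let the *pattern code* $\mathcal P\subseteq\mathbb F_{p^k}^X$ be an $\mathbb F_{p^k}$-linear code containing $\mathbf 1$. *Column replacement* substitutes $\varphi(P(x))$ for each symbol $P(x)$ of each word $P\in\mathcal P$. We write $\mathbf A$ for the sensing matrix of $\mathcal C$, and $\mathbf C$ for that of the resulting code.

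Choose an $\mathbb F_p$-subspace $U$ with $\mathbb F_{p^k}=\mathbb F_p\oplus U$, and take the columns of $\mathbf A$ to be $\omega^{\varphi(u)}$, $u\in U$. Write $P(x)=\theta(x)+u(x)$ with $\theta(x)\in\mathbb F_p$ and $u(x)\in U$. Then

$$\mathbf C=(\mathbf I_{|X|}\otimes\mathbf A)\,\mathbf M, \tag{4}$$

where the column of $\mathbf M$ belonging to $P$ has the entry $\omega^{\theta(x)}$ in row $(x,u(x))$ for each $x$, and zeros elsewhere. The next observation is in the spirit of [8].

**Lemma 1.** $\operatorname{spark}\mathbf C=\min\{\operatorname{spark}\mathbf A,\operatorname{spark}\mathbf M\}$.

*Proof.* Every null vector of $\mathbf M$ is a null vector of $\mathbf C$. The constant words $u\mathbf 1$ give a submatrix of $\mathbf C$ consisting of stacked copies of $\mathbf A$. Hence $\operatorname{spark}\mathbf C$ is at most the minimum.

Conversely, let $\mathbf C\mathbf c=0$, where $\mathbf c$ has fewer than $\operatorname{spark}\mathbf A$ nonzero entries. For each $x$, the part of $\mathbf M\mathbf c$ indexed by $\{x\}\times U$ lies in the kernel of $\mathbf A$ and has no more nonzero entries than $\mathbf c$. It is therefore zero, so $\mathbf M\mathbf c=0$. ∎

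### 2.1 Bounding the Spark

We consider a class of matrices that is larger than those arising in (4).

**Definition 3.** Let $q=p^h$ with $h\ge1$, and let $t\ge1$. Consider a family of $q$-element subsets of a finite set $\Omega$, called *blocks*, any two of which share at most $t$ points. Give each block $B$ a bijection $\iota_B:B\to\mathbb F_p^h$ and an arbitrary function $\theta_B:B\to\mathbb F_p$. The associated *block Fourier matrix* has rows indexed by $\Omega$ and one column for each block $B$ and each $a\in\mathbb F_p^h$. This column equals $\omega^{\theta_B(z)+a\cdot\iota_B(z)}$ at $z\in B$ and vanishes outside $B$.

Such a matrix has coherence at most $t/q$, so (1) guarantees spark at least $1+q/t$. To improve this, we need the two lowest weights of generalized Reed–Muller codes.

The *degree* of a function $\mathbb F_p^h\to\mathbb F_p$ is the total degree of the polynomial representing it with all exponents below $p$. Its *weight* is the size of its support. For a degree $D$ we write

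$$D=\alpha(p-1)+e,\qquad 0\le e\le p-2,\qquad \rho(D)=(e+1)p^\alpha .$$

The function $\rho$ is increasing.

**Theorem 1** [17–20]. *A nonzero function $f:\mathbb F_p^h\to\mathbb F_p$ of degree $D$ has weight at least $(p-e)p^{h-\alpha-1}$. If $e=0$, then either $f$ is a multiple of the indicator of an affine subspace with $p^{h-\alpha}$ points, or its weight is at least $2(p-1)p^{h-\alpha-1}$.*

The minimum weight and the words attaining it are described in [17]. For the second weight, see [18, 19] and the summary in [20]. For $h=1$, which suffices for all our exact values, the theorem follows from counting the roots of a polynomial.

**Theorem 2.** *Every block Fourier matrix has spark greater than*

$$\Big(2-\frac2p\Big)\frac qt .$$

The proof uses two lemmas. A bar denotes the reduction map $\mathbb Z[\omega]\to\mathbb Z[\omega]/(1-\omega)=\mathbb F_p$, which sends $\omega$ to $1$. The first lemma measures a function by the span of its translates, as in [21].

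**Lemma 2.** *Let $g:\mathbb F_p^h\to\mathbb Z[\omega]$ be a complex linear combination of $m$ characters. If $\bar g\ne0$, then $m\ge\rho(\deg\bar g)$.*

*Proof.* The matrix $[g(x+x')]_{x,x'}$ has rank at most $m$. Its minors of order $m+1$ vanish, and so do their reductions. Hence the translates of $\bar g$ span an $\mathbb F_p$-space $V$ of dimension at most $m$. This space is closed under the difference operators $\Delta_1,\dots,\Delta_h$ in the coordinate directions.

Let $\prod x_i^{d_i}$ be the leading monomial of $\bar g$ in the graded lexicographic order. For $0\le j_i\le d_i$, the function $\Delta_1^{j_1}\cdots\Delta_h^{j_h}\bar g$ has leading monomial $\prod x_i^{d_i-j_i}$, because every $d_i$ is less than $p$. These functions are independent, so $m\ge\prod(d_i+1)$.

If $0<d_i\le d_j<p-1$ with $i\ne j$, replacing $(d_i,d_j)$ by $(d_i-1,d_j+1)$ lowers this product. For a fixed sum $D$, its minimum is therefore $(e+1)p^\alpha$. ∎

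**Lemma 3.** *Let $f_B:\Omega\to\mathbb F_p$, $B\in\mathcal K$, have sum zero, and let any two of their supports share at most $t$ points. Suppose that $\mathcal K$ is partitioned into $\mathcal K_0$ and $\mathcal K_1$, of sizes $n_0\ge1$ and $n_1$. Suppose also that each $f_B$ with $B\in\mathcal K_0$ has exactly $w$ points in its support and takes a single value $\kappa_B\ne0$ there. Then*

$$n_0+2n_1>\gamma w/t .$$

*Proof.* Fix $B\in\mathcal K_0$ and scale all the functions so that $\kappa_B=1$.

Suppose first that no $B'\in\mathcal K_0$ has $\kappa_{B'}=-1$. Then every point in the support of $f_B$ lies in a support from $\mathcal K_1$ or in two further supports from $\mathcal K_0$. Hence

$$t(n_0-1+2n_1)\ge2w, \tag{5}$$

which is stronger than the claim.

Otherwise choose such a $B'$, and let $[\kappa]\in\{0,\dots,p-1\}$ denote the least residue of $\kappa$. At each point $z$ in the support of $f_B$, the integer $\sum_{E\ne B}[f_E(z)]$ is congruent to $-1$, so it is at least $p-1$. Summing over these points gives

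$$\frac{w(p-1)}t\le\sum_{E\in\mathcal K_0\setminus\{B\}}[\kappa_E]+(p-1)n_1 . \tag{6}$$

The same argument for $B'$ and the functions $-f_E$ gives

$$\frac{w(p-1)}t\le\sum_{E\in\mathcal K_0\setminus\{B'\}}[-\kappa_E]+(p-1)n_1 . \tag{7}$$

Since $[\kappa]+[-\kappa]=p$ for $\kappa\ne0$, the right-hand sides add up to

$$pn_0-2+2(p-1)n_1<p(n_0+2n_1).$$

Dividing by $p$ proves the claim. ∎

*Proof of Theorem 2.* Let $\mathbf c$ be a null vector whose number $s$ of nonzero entries equals the spark. The matrix has entries in $\mathbb Q(\omega)$, so we may take $\mathbf c$ over this field. For each block put

$$g_B(x)=\sum_a c_{B,a}\,\omega^{a\cdot x}.$$

These functions are not all zero. Scale $\mathbf c$ so that all their values lie in $\mathbb Z[\omega]$ and at least one value is not divisible by $1-\omega$. The coefficients $c_{B,a}$ themselves need not be integral.

Let $f_B=\bar g_B\circ\iota_B$ on $B$, extended by zero, and put $\deg f_B=\deg\bar g_B$. The set $\mathcal K$ of blocks with $f_B\ne0$ is nonempty. Reducing the null vector equations and applying Lemma 2, we get

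$$\sum_{B\in\mathcal K}f_B=0,\qquad s\ge\sum_{B\in\mathcal K}\rho(\deg f_B). \tag{8}$$

Each point in the support of $f_B$ must lie in another block of $\mathcal K$. Therefore

$$|\operatorname{supp}f_B|\le t(|\mathcal K|-1). \tag{9}$$

Let $D$ be the least degree that occurs, and put $m=\rho(D)$. Let $\mathcal K_0$ consist of the blocks of degree $D$, and $\mathcal K_1$ of the remaining blocks in $\mathcal K$.

Assume that $s\le\gamma q/t$. For $B\in\mathcal K_0$, (8) and (9) give

$$m\,|\operatorname{supp}f_B|<tm|\mathcal K|\le ts\le\gamma q .$$

If $e\ge1$, Theorem 1 makes the left-hand side at least

$$(e+1)(p-e)p^{h-1}\ge2(p-1)p^{h-1}=\gamma q,$$

which is impossible. Thus $e=0$ and $m=p^\alpha$. The second alternative in Theorem 1 would also make the left-hand side at least $\gamma q$. So every $f_B$ with $B\in\mathcal K_0$ is constant on a support of exactly $q/m$ points.

Each block in $\mathcal K_1$ contributes at least $\rho(D+1)=2m$ to (8). Lemma 3 with $w=q/m$ now yields

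$$s\ge m(n_0+2n_1)>\gamma q/t,$$

a contradiction. ∎

We return to column replacement.

**Theorem 3.** *Let $\mathcal P_0=\mathcal P\cap\mathbb F_p^X$, and suppose that each word of $\mathcal P\setminus\mathcal P_0$ has at most $t$ symbols in $\mathbb F_p$, where $t\ge1$. Assume that either $\mathcal P_0$ consists of the constant words, or $X=\mathbb F_p^h$ and $\mathcal P_0$ consists of the affine functions. Then, for every primary code,*

$$\min\big\{\operatorname{spark}\mathbf A,\ \lfloor\gamma|X|/t\rfloor+1\big\}\le\operatorname{spark}\mathbf C\le\operatorname{spark}\mathbf A .$$

*Proof.* By Lemma 1, it suffices to show that $\operatorname{spark}\mathbf M>\gamma|X|/t$. Two pattern words give the same support in $\mathbf M$ exactly when their difference is in $\mathcal P_0$. Distinct supports share at most $t$ points.

In the affine case, $\mathbf M$ is therefore a block Fourier matrix up to column scaling, and Theorem 2 applies. In the constant case, each support carries one column. Scale a minimal null vector so that its entries are in $\mathbb Z[\omega]$ and are not all divisible by $1-\omega$. Reduce it, and apply Lemma 3 with $w=|X|$ and $n_1=0$. ∎

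For the pattern codes used in the first two examples of [1], the answer is exact.

**Theorem 4.** *Let $X\subseteq\mathbb F_p$ with $|X|\ge2$, and let $\mathcal P$ consist of the words $x\mapsto\kappa_0+\kappa_1x$ with $\kappa_0,\kappa_1\in\mathbb F_{p^k}$. Then, for every primary code,*

$$\operatorname{spark}\mathbf C=\begin{cases}\min\{\operatorname{spark}\mathbf A,\ |X|+1\},&X\ne\mathbb F_p,\\[2pt] \min\{\operatorname{spark}\mathbf A,\ 2p\},&X=\mathbb F_p.\end{cases}$$

*Proof.* By Lemma 1, we must find $\operatorname{spark}\mathbf M$. The supports of its columns are the graphs of the lines $\ell(x)=\lambda x+b$, with $\lambda,b\in U$. Each line carries the $p$ columns $\omega^{ax}$, $a\in\mathbb F_p$. Distinct lines share at most one point.

Let $X\ne\mathbb F_p$. Any $|X|+1$ columns on one line are dependent. Conversely, suppose that a null vector uses $m\ge1$ columns on some line. By Chebotarev's theorem [14], a nonzero combination of $m$ characters of $\mathbb F_p$ has at most $m-1$ zeros. At least $|X|-m+1$ points of the line must therefore be met by other lines in use, and these lines are distinct. So at least $|X|+1$ columns are used.

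Let $X=\mathbb F_p$, and choose $0\ne\beta\in U$. As $b$ runs over $\mathbb F_p\beta$, the lines $\ell(x)=b$ partition $\mathbb F_p\times\mathbb F_p\beta$, and so do the lines $\ell(x)=\beta x+b$. The corresponding $2p$ columns with $a=0$ are dependent. Theorem 2 gives $\operatorname{spark}\mathbf M\ge2p-1$, and Appendix A excludes equality. ∎

### 2.2 Case Study

**Example 1.** Let the primary code consist of the affine functions on $\mathbb F_p$. Then $\mathbf A$ is the Fourier matrix, whose spark is $\infty$. For $X=\mathbb F_p$ we obtain $\mathbf C=\mathbf A_p$, and Theorem 4 gives

$$\operatorname{spark}\mathbf A_p=2p .$$

Thus every $(p-1)$-sparse vector is identified. For $X=\{0,\dots,p-2\}$ we obtain the $p(p-1)\times p^3$ matrix of [1]. Its spark is $p$, so it identifies all $K$-sparse vectors only when $K\le(p-1)/2$.

**Example 2.** Let $\mathcal M_r$ be the code of multilinear polynomials on $\mathbb F_p^r$. Its sensing matrix has size $p^r\times p^{2^r-1}$. Column replacement of $\mathcal M_{r-1}$ in the pattern of Theorem 4, with $X=\mathbb F_p$, gives $\mathcal M_r$. By induction, the spark is $2p$ for every $r\ge2$. Equivalently:

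*If $f_1,\dots,f_{2p-1}$ are multilinear polynomials over $\mathbb F_p$ with nonconstant pairwise differences, then the functions $\omega^{f_1},\dots,\omega^{f_{2p-1}}$ are linearly independent. In two or more variables, $2p-1$ cannot be replaced by $2p$.*

The columns belonging to $0$ and $x_1\cdots x_r$ have normalized inner product $1-(1-1/p)^{r-1}$. The coherence thus tends to $1$ as $r$ grows, while the spark stays at $2p$.

**Example 3.** Apply the Fourier transform in $y$ to $[\mathbf A_q\ \mathbf I]$, and call the dual variable $v$. Up to scalars, the column $(\lambda,a,b)$ becomes the character $\omega^{\operatorname{Tr}(ax)}$ on the line $v=\lambda x+b$. The columns of $\mathbf I$ become the characters on the vertical lines. This is a block Fourier matrix with $t=1$, so

$$\operatorname{spark}[\mathbf A_q\ \mathbf I]>2q-2q/p. \tag{10}$$

For $q=p$, the identity

$$\sum_{\lambda\in\mathbb F_p}\omega^{-\lambda}\,\omega^{\lambda xy}=p\cdot 1_{\{xy=1\}} \tag{11}$$

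involves $p$ columns of $\mathbf A_p$ and $p-1$ columns of $\mathbf I$. Hence $\operatorname{spark}[\mathbf A_p\ \mathbf I]=2p-1$, and Theorem 2 is sharp for $h=t=1$.

It follows that deleting any $j$ rows of $\mathbf A_p$ leaves spark at least $2p-1-j$. By (11), equality holds when the deleted rows are the $p-1$ points of the hyperbola $xy=1$. It also holds when the single row $(0,0)$ is deleted, because

$$\sum_{a\ne0}\omega^{ax+y/a}-\sum_{\lambda\ne0}\omega^{1/\lambda}\,\omega^{\lambda xy}=p\cdot1_{\{(x,y)=(0,0)\}} .$$

For $xy\ne0$, this identity follows by substituting $a=\lambda y$. The other cases are immediate.

These values are not determined by size, coherence and the number of bases. Replace $xy$ in (3) by a quadratic form $Q$ on $\mathbb F_p^2$ that vanishes only at the origin. Together with $\mathbf I$, this again gives $p+1$ MUBs in $\mathbb C^{p^2}$. But now $\sum_\lambda\omega^{\lambda Q}$ is supported at the origin, so the spark is only $p+1$.

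**Example 4.** Take any block Fourier matrix with $q=p$ and $t=1$ in which two blocks meet. Those two blocks carry $2p$ columns on $2p-1$ rows. With Theorem 2, this shows that the spark is $2p-1$ or $2p$. In particular, this holds for every family of at least two Wocjan–Beth bases [11] built from the Fourier matrix of order $p$, whichever Latin squares are used.

**Example 5.** For $q=p^h$ with $h\ge2$,

$$2q-\frac{2q}p<\operatorname{spark}\mathbf A_q\le2q-\frac qp .$$

The lower bound follows from (10), and the upper bound is proved in Appendix B. Thus the formula $2q$ holds for odd primes and fails for all their higher powers. In the latter case, the deficit is determined within a factor of two.

### 2.3 Matrix Resizing

Column replacement is also used in [1] to enlarge an arbitrary matrix $\mathbf A$. Each entry of an $N\times L$ pattern is replaced by the column of $\mathbf A$ that it names. No phases are introduced, so the sign argument of [5] applies.

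**Theorem 5.** *Suppose that the pattern contains all constant columns, and that any two of its columns agree in at most $d$ positions, where $d\ge1$. Then the resized matrix $\mathbf C$ satisfies*

$$\min\{\operatorname{spark}\mathbf A,\ 2N/d\}\le\operatorname{spark}\mathbf C\le\operatorname{spark}\mathbf A .$$

*Proof.* Equation (4) and the proof of Lemma 1 remain valid. Now $\mathbf M$ is a binary matrix of column weight $N$, with overlaps at most $d$. A minimal null vector of $\mathbf M$ may be taken real, and it has entries of both signs. Each of the $N$ rows of a column with positive coefficient must be met by a column with negative coefficient. Hence there are at least $N/d$ negative entries. By symmetry, there are at least $N/d$ positive entries. ∎

**Example 6.** In Example 4 of [1], a $p^2\times p^3$ matrix is resized to $p^3\times p^6$ by a pattern with $N=p$ and $d=1$ that contains all constant columns. Taking that matrix to be $\mathbf A_p$, Theorems 4 and 5 show that the result has spark exactly $2p$. This holds for every bijection between symbols and columns.

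A Kronecker product $\mathbf B\otimes\mathbf A_p$ of the same size has spark at most $p+1$, since $\mathbf B$ has only $p$ rows. Column replacement therefore identifies about twice as many nonzero entries as any such product.

## 3 Comparison with the Coherence Bounds

The table compares our results with the bounds obtained from (1) and (2). The coherence bound in the last row is taken from [1].

| Matrix | Size | Coherence | Bound from (1), (2) | Spark |
|---|---|---|---|---|
| $\mathbf A_p$ | $p^2\times p^3$ | $1/p$ | $p+2$ | $2p$ |
| Second example of [1] | $p(p-1)\times p^3$ | $1/(p-1)$ | $p$ | $p$ |
| $[\mathbf A_p\ \mathbf I]$ | $p^2\times(p^3+p^2)$ | $1/p$ | $p+1$ | $2p-1$ |
| $\mathbf A_q$, $h\ge2$ | $q^2\times q^3$ | $1/q$ | $q+2$ | in $(2q-2q/p,\ 2q-q/p]$ |
| Resized matrix | $p^3\times p^6$ | $\le(2p-1)/p^2$ | $(p+3)/2$ | $2p$ |

These are statements about uniqueness from exact measurements. They do not assert that $\ell_1$-minimization or Orthogonal Matching Pursuit succeeds up to half the spark, and they give no bound on sensitivity to noise.

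## 4 Conclusion

We determined the spark of the two code-based matrices of Mohades and Kahaei, and of their resized matrix. The two code-based matrices are nearly indistinguishable by coherence, but their sparks differ by a factor of two. The underlying formula holds for every primary code and is preserved under iteration. The general lower bound also applies to MUBs and design matrices built from characters in odd characteristic.

Two questions remain open. One is the exact spark of $\mathbf A_q$ for higher powers of an odd prime. The other is whether all $(p-1)$-sparse vectors can be recovered efficiently from $\mathbf A_p$.

## Appendix A

We complete the proof of Theorem 4 for $X=\mathbb F_p$. Identify $U$, as an $\mathbb F_p$-space, with a field $\mathbb K$ of order $p^{k-1}$. The blocks are the graphs of the maps

$$\ell(x)=\lambda_\ell x+b_\ell,\qquad x\in\mathbb F_p,\quad\lambda_\ell,b_\ell\in\mathbb K .$$

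Suppose that the spark $s$ of $\mathbf M$ is at most $2p-1$. Form $\mathcal K$, $\mathcal K_0$, $\mathcal K_1$ and the functions $f_\ell$ as in the proof of Theorem 2. Regard each $f_\ell$ as a polynomial in $x$ of degree at most $p-1$. Here $\rho(D)=D+1$.

**1. The degrees.** A polynomial of the least degree $D$ has weight at least $p-D$. By (8) and (9),

$$s\ge(D+1)(p+1-D).$$

This is at least $2p$ for $1\le D\le p-1$. Hence $D=0$, and $\mathcal K_0$ consists of the lines for which $f_\ell$ is a nonzero constant.

Lemma 3 with $w=p$ and $t=1$ gives $n_0+2n_1\ge2p-1$. Comparing with (8), we obtain

$$n_0+2n_1=2p-1,\qquad \deg f_\ell=1\quad(\ell\in\mathcal K_1). \tag{A-1}$$

In particular, $n_1\le p-1$.

Fix $B\in\mathcal K_0$ and scale so that $f_B=1$. Inequality (5) contradicts (A-1), so the second case in the proof of Lemma 3 applies, and (6) and (7) hold.

No line of $\mathcal K_1$ has the same slope as $B$. Such a line would miss $B$, and we could replace $n_1$ by $n_1-1$ in (6). Adding (7) and using (A-1) would give

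$$2p(p-1)\le pn_0-2+(2n_1-1)(p-1)=2p(p-1)-2n_1-1,$$

which is false.

**2. Eliminating $\mathcal K_1$.** Write $f_\ell=\sigma_\ell+\tau_\ell x$, so that $\tau_\ell\ne0$ exactly when $\ell\in\mathcal K_1$. By (8),

$$\sum_{\ell:\ \ell(x)=v}f_\ell(x)=0\qquad(x\in\mathbb F_p,\ v\in\mathbb K).$$

Multiplying by $v^j$ and summing over $v$ shows that the polynomial

$$G_j(x)=\sum_{\ell\in\mathcal K}(\sigma_\ell+\tau_\ell x)(\lambda_\ell x+b_\ell)^j$$

vanishes on $\mathbb F_p$. For $j\le p-2$ its degree is below $p$, so $G_j=0$. Its coefficient of $x^{j+1}$ gives

$$\sum_\ell\tau_\ell\lambda_\ell^j=0\qquad(0\le j\le p-2).$$

Let $\Lambda$ be the set of slopes occurring in $\mathcal K_1$. Since $|\Lambda|\le p-1$, Vandermonde's determinant shows that the $\tau_\ell$ sum to zero within each slope class. Two facts follow:

- Every slope in $\Lambda$ occurs at least twice in $\mathcal K_1$, so $2|\Lambda|\le n_1$.
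- The coefficient of $x^p$ in $G_{p-1}$ vanishes, so $G_{p-1}=0$ as well.

For $i+l\le p-1$, take the coefficient of $x^i$ in $G_{i+l}$ and divide by the nonzero scalar $\binom{i+l}{i}$. This yields

$$\sum_\ell\sigma_\ell\lambda_\ell^ib_\ell^l+\epsilon_l\sum_\ell\tau_\ell\,i\lambda_\ell^{i-1}b_\ell^{l+1}=0 .$$

Here $\epsilon_l=1/(l+1)$ for $l\le p-2$. The second sum is absent when $i=0$, so we may put $\epsilon_{p-1}=0$. By linearity, every $R\in\mathbb K[\lambda]$ with $\deg R+l\le p-1$ satisfies

$$\sum_\ell\sigma_\ell R(\lambda_\ell)b_\ell^l+\epsilon_l\sum_\ell\tau_\ell R'(\lambda_\ell)b_\ell^{l+1}=0 . \tag{A-2}$$

Put

$$H(\lambda)=\prod_{\nu\in\Lambda}(\lambda-\nu)^2,\qquad \delta=p-1-n_1 .$$

Then $\deg H\le n_1$, and $H(\lambda_B)\ne0$ by Step 1. Take $R=\lambda^iH$ in (A-2), with $i+l\le\delta$. Both $R$ and $R'$ vanish on $\Lambda$, so all terms from $\mathcal K_1$ disappear. Hence

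$$\sum_{\ell\in\mathcal K_0}\sigma_\ell H(\lambda_\ell)\,\Psi(\lambda_\ell,b_\ell)=0 \tag{A-3}$$

for every polynomial $\Psi\in\mathbb K[\lambda,b]$ of total degree at most $\delta$.

**3. Isolating $B$.** We finish with the classical pairing argument for points that impose independent conditions on plane curves. Regard each $\ell$ as the point $(\lambda_\ell,b_\ell)\in\mathbb K^2$. By (A-1), the set $\mathcal K_0\setminus\{B\}$ has exactly $2\delta$ members. Group them according to the line of $\mathbb K^2$ that joins them to $B$.

At least $p-n_1=\delta+1$ points of the graph of $B$ lie on no graph from $\mathcal K_1$. By (8), each of them lies on another graph from $\mathcal K_0$. Meeting $B$ at $x$ means that

$$(\lambda_\ell-\lambda_B)x+(b_\ell-b_B)=0,$$

so different values of $x$ give different groups. There are therefore at least $\delta+1$ nonempty groups. This forces $\delta\ge1$, and every group has at most $\delta$ members.

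List the $2\delta$ members group by group, and pair the $i$-th with the $(i+\delta)$-th for $1\le i\le\delta$. The two members of a pair lie in different groups, so the line through them avoids $B$.

Let $\Psi$ be the product of affine equations of these $\delta$ lines. It vanishes on $\mathcal K_0\setminus\{B\}$ and not at $B$. Then (A-3) reduces to $H(\lambda_B)\Psi(\lambda_B,b_B)=0$, a contradiction. Thus $\operatorname{spark}\mathbf M=2p$. ∎

## Appendix B

Let $q=p^h$ with $h\ge2$, and write $\chi(z)=\omega^{\operatorname{Tr}z}$. Express $x$ and $b$ in one basis of $\mathbb F_q$ over $\mathbb F_p$, and express $y$ in its trace-dual basis. Then $\operatorname{Tr}(xy)=\sum x_iy_i$, and orthogonality of characters gives

$$\sum_{\lambda\in\mathbb F_p}\ \sum_{b:\ b_1=0}\omega^{-\lambda}\chi(\lambda xy+by)=q\cdot1_{\{y_2=\dots=y_h=0,\ x_1y_1=1\}} .$$

The left-hand side involves $q$ columns of $\mathbf A_q$. The set on the right has $(p-1)p^{h-1}=q-q/p$ points, so the right-hand side involves $q-q/p$ columns of $\mathbf I$.

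Choose $\lambda_0\in\mathbb F_q\setminus\mathbb F_p$ and multiply the identity by $\chi(\lambda_0xy)$. The $q$ columns on the left now all have nonzero first parameter. Apply the Fourier transform in both variables. For $\lambda\ne0$,

$$\sum_{x,y}\chi(\lambda xy+ax+by-\xi x-\eta y)=q\,\chi\big(-(\xi-a)(\eta-b)/\lambda\big).$$

Thus the column $(\lambda,a,b)$ becomes a nonzero multiple of the column $(-1/\lambda,\ b/\lambda,\ a/\lambda)$. The columns of $\mathbf I$ become distinct columns of $\mathbf A_q$ with first parameter $0$. We obtain a nontrivial dependence among $2q-q/p$ distinct columns of $\mathbf A_q$. ∎

## References

[1] M. M. Mohades and M. H. Kahaei, "A general approach for construction of deterministic compressive sensing matrices," arXiv:1802.01358, 2018.

[2] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci. USA*, vol. 100, 2003.

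[3] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[4] Y. Shen, C. Yu, Y. Shen, and S. Li, "An open problem on sparse representations in unions of bases," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[5] S.-T. Xia, X.-J. Liu, Y. Jiang, and H.-T. Zheng, "Deterministic constructions of binary measurement matrices from finite geometry," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[6] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Math. J.*, vol. 159, 2011.

[7] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

[8] C. J. Colbourn, D. Horsley, and C. McLean, "Compressive sensing matrices and hash families," *IEEE Trans. Commun.*, vol. 59, 2011.

[9] A. Amini, V. Montazerhodjat, and F. Marvasti, "Matrices with small coherence using $p$-ary block codes," *IEEE Trans. Signal Process.*, vol. 60, 2012.

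[10] M. M. Mohades, A. Mohades, and A. Tadaion, "A Reed–Solomon code based measurement matrix with small coherence," *IEEE Signal Process. Lett.*, vol. 21, 2014.

[11] P. Wocjan and T. Beth, "New construction of mutually unbiased bases in square dimensions," *Quantum Inf. Comput.*, vol. 5, 2005.

[12] D. Bryant, C. J. Colbourn, D. Horsley, and P. Ó Catháin, "Compressed sensing with combinatorial designs: theory and simulations," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[13] D. Li, "Sharp total-support uncertainty for the standard complete set of mutually unbiased bases," arXiv:2609.16030, 2026.

[14] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, vol. 12, 2005.

[15] P. E. Frenkel, "Simple proof of Chebotarev's theorem on roots of unity," arXiv:math/0312398, 2003.

[16] B. Bagchi and S. P. Inamdar, "Projective geometric codes," *J. Combin. Theory Ser. A*, vol. 99, 2002.

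[17] P. Delsarte, J.-M. Goethals, and F. J. MacWilliams, "On generalized Reed–Muller codes and their relatives," *Inform. Control*, vol. 16, 1970.

[18] D. Erickson, *Counting zeros of polynomials over finite fields*, Ph.D. thesis, California Institute of Technology, 1974.

[19] A. A. Bruen, "Blocking sets and low-weight codewords in the generalized Reed–Muller codes," *Contemp. Math.*, vol. 523, 2010.

[20] E. Leducq, "Second weight codewords of generalized Reed–Muller codes," *Cryptogr. Commun.*, vol. 5, 2013.

[21] R. Meshulam, "An uncertainty inequality for groups of order $pq$," *European J. Combin.*, vol. 13, 1992.
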